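\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\NNR}{\textnormal{\textsc{NNReach}}}
\newcommand{\VIP}{\textnormal{\textsc{VIP}}}
\newcommand{\NE}{\textnormal{\textsc{NE}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Separating Equivalence, Interval Verification and Reachability in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Separating Verification Problems for Neural Networks}
\institute{}
\maketitle

\textbf{Abstract:} We compare three problems for feedforward neural networks with rational weights: reachability, verification of interval property (with an open output specification) and network equivalence. Wurm proved that they reduce to one another, up to complementation, when the identity and a step function are among the activations, and asked whether such auxiliary functions can be avoided. We show that only one of the six possible reductions holds in general, namely the known one from interval verification to reachability. Each of the other five fails, even as a Turing reduction, for the identity together with one continuous activation that is computable in polynomial time on the rationals. For the convex function $\sup_{k\geq1}(x-2^{-k})/k$, reachability is NP-complete but equivalence is undecidable. For a second function, equivalence is in P, interval verification is co-NP-complete and reachability is undecidable. For a third, equivalence is in P and both other problems are undecidable. The activation $x\cos x$ behaves like the third one on networks without constant nodes, and on all networks if Schanuel's conjecture holds.

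\section{Introduction}

A neural network that is used in a safety-critical system should come with formal guarantees. Three questions are basic here. Is some admissible input mapped into a given set of outputs? Is every admissible input mapped into it? Does a second network, for example a compressed one, compute the same function? They are known as reachability \NNR, verification of interval property \VIP\ and network equivalence \NE. Their complexity depends on the set $F$ of activation functions that the networks may use.

For the Rectified Linear Unit, reachability is NP-complete by the work of Katz et al.\ \cite{Katz} and of S\"alzer and Lange \cite{Lange}. Wurm \cite{Wurm} extended NP-hardness to the identity together with any continuous non-affine activation. He also showed that \NE, \VIP\ and the complement of \NNR\ are equivalent in linear time if $F$ contains the identity and a step function. One of his reductions, from \VIP\ to \NNR, needs no hypothesis on $F$. His fourth open question asks for reductions between the three problems that do not depend on particular functions being in $F$. Later work has found the same uniform picture for piecewise linear activations with finitely many rational pieces \cite{WurmRobust,WurmSecurity}, and has reduced richer specifications to reachability by means of ReLU nodes \cite{Isac}.

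We answer the question in the negative: none of the other five reductions exists in general, whatever running time is allowed. This follows from three continuous activations $g$, $h$ and $h_+$, all of which can be evaluated exactly in polynomial time on rational arguments.

\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|lll}
$F$ & $\NE(F)$ & $\VIP(F)$ & $\NNR(F)$\\
\hline
$\{id,g\}$ & undecidable & co-NP-complete & NP-complete\\
$\{id,h\}$ & in P & co-NP-complete & undecidable\\
$\{id,h_+\}$ & in P & undecidable & undecidable
\end{tabular}
\end{center}

The first two rows are the main results. The function
\[g(x)=\sup_{k=1,2,\ldots}\frac{x-2^{-k}}{k}\]
is convex, monotone and 1-Lipschitz, and it equals $ReLU(x-\frac12)$ outside $[0,\frac34]$. Its reachability problem is as easy as the NP-hardness theorem of \cite{Wurm} permits. Nevertheless, equivalence is undecidable already for networks with a bounded number of nodes, none of which is an identity node. The second row shows that reachability can be undecidable while both other problems are in co-NP.

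We know of no earlier separation in either of these two directions. The third row has classical relatives. Inequalities between elementary functions are undecidable \cite{Richardson}, whereas identities between exponential polynomials tend to hold only for formal reasons \cite{Dries,Macintyre}. For networks, training with the sine activation is undecidable \cite{Hankala}, and $\tanh$-networks are determined by their function up to the evident symmetries \cite{Vlacic}. The function $h_+$ gives an unconditional example of this contrast. We also find it for an activation from the learning literature, the growing cosine unit $x\cos x$ \cite{Noel}. Here the polynomial-time bound requires either that no node has a constant argument or that Schanuel's conjecture holds.

Section \ref{sec:prelim} fixes the problems and provides two simple reductions. Sections \ref{sec:g}, \ref{sec:h} and \ref{sec:third} treat the three rows of the table, and Section \ref{sec:end} lists open questions. The algebraic argument for $x\cos x$ is deferred to the Appendix.

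\section{Preliminaries and Network Verification Problems}\label{sec:prelim}

We use the model of \cite{Wurm}. All numbers in an instance are rational and written in binary, while inputs range over the reals.

\begin{definition}
Let $F$ be a set of functions $\R\to\R$. An \emph{$F$-network} is a layered graph whose first layer holds the input. Every other node forms an affine combination, with rational coefficients, of the values in the preceding layer. This is its \emph{argument}. Its \emph{value} is obtained by applying a function from $F$ to the argument. The values in the last layer form the output $N(x)$.
\end{definition}

\begin{definition}
a) An instance of $\NNR(F)$ is an $F$-network $N$ with two polyhedra $A$ and $B$, each given by weak linear inequalities. The question is whether $N(x)\in B$ for some $x\in A$.

b) In an instance of $\VIP(F)$ the inequalities describing $B$ are strict. The question is whether $N(x)\in B$ for all $x\in A$.

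c) $\NE(F)$ asks whether two given $F$-networks compute the same function.
\end{definition}

If $id\in F$, values can be carried from layer to layer. Every straight-line program made of rational affine combinations and functions from $F$ is then an $F$-network of polynomial size, and we describe networks in this way.

We use two facts from \cite[Theorems 2 and 6a]{Wurm}. First, $\NNR(id,f)$ is polynomial-time equivalent to the solvability of systems
\begin{equation}\label{flat}
Mz\leq b,\qquad y_j=f(x_j)\quad(j=1,\ldots,r),
\end{equation}
where $M$ and $b$ are integral and the $x_j,y_j$ are among the coordinates of $z$. The system belonging to a network has one pair $(x_j,y_j)$ for each $f$-node. Second, an instance of $\VIP(F)$ is negative iff the negation of one of its output inequalities is reachable. Thus $\VIP(F)$ reduces to $\NNR(F)$ for every $F$, and it is in co-NP whenever $\NNR(F)$ is in NP.

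Our undecidability proofs rest on the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}: there are constants $n,d\geq1$ such that it is undecidable whether a given integer polynomial in $n$ variables, of degree at most $d$ in each, has a zero in positive integers. For the standard size bounds on solutions of linear inequalities we refer to \cite{Schrijver}.

\subsection{Penalties and Corners}

The following lemma isolates the property of ReLU that is used in \cite[Theorem 6b]{Wurm}. A \emph{penalty} is a network $P:\R\to\R$ with $P(0)=0$ and $P(t)>0$ for $t\neq0$.

\begin{lemma}\label{penalty}
If some $\{id,f\}$-network is a penalty, then $\NNR(id,f)$ reduces to the complement of $\VIP(id,f)$ in polynomial time.
\end{lemma}

\begin{proof}
System (\ref{flat}) is unsolvable iff $\sum_jP(y_j-f(x_j))>0$ for all $z$ with $Mz\leq b$.\eop
\end{proof}

Penalties exist for most activations in use. One can take $f(t)+f(-t)-2f(0)$ for strictly convex functions, GELU and SiLU, and $2f(1)-f(1+t)-f(1-t)$ for $\tanh$ and the logistic sigmoid. The example in Section \ref{sec:h} must therefore rule out penalties of every depth.

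We say that $f$ has a \emph{rational corner} if $f(a+t)=\kappa+\lambda t+\mu\, ReLU(t)$ for all small $|t|$, where $a,\kappa,\lambda,\mu\in\Q$ and $\mu\neq0$. The usual hardness proof for ReLU \cite{Katz,Lange} then carries over.

\begin{lemma}\label{corner}
If $f$ has a rational corner, then $\NNR(id,f)$ is NP-hard and $\VIP(id,f)$ is co-NP-hard.
\end{lemma}

\begin{proof}
After rescaling, a fixed $\{id,f\}$-network computes ReLU on $[-2,2]$. Given a 3-CNF formula, represent its literals by $x_i$ and $1-x_i$, and let $\sigma_C$ be the sum of the literals of clause $C$. The function
\[\sum_i\bigl(x_i-ReLU(2x_i-1)\bigr)+\sum_C ReLU(1-\sigma_C)\]
is non-negative on $[0,1]^n$, and its zeros there are the satisfying assignments.\eop
\end{proof}

\section{Equivalence Can Be Harder than Reachability}\label{sec:g}

Let $g(x)=\sup_{k\geq1}(x-2^{-k})/k$ as above, and put $a_k=(k+2)2^{-k-1}$ for $k\geq1$. These numbers decrease to $0$, and the $k$-th term of the supremum exceeds the next one by $(x-a_k)/(k(k+1))$. Hence $g$ vanishes on $(-\infty,0]$, equals $x-\frac12$ on $[\frac34,\infty)$, and equals $(x-2^{-k})/k$ on $[a_k,a_{k-1}]$ for $k\geq2$. Its graph is the union of the sets
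\begin{align*}
G_0&=\{(x,y)\mid x\leq0,\ y=0\},\\
G_1&=\{(x,y)\mid x-y=\tfrac12,\ y\geq\tfrac14\},\\
G_k&=\{(x,y)\mid x-ky=2^{-k},\ 2^{-k-1}\leq y\leq2^{-k}\}\qquad(k\geq2).
\end{align*}

\begin{theorem}\label{thm:g}
a) $\NNR(id,g)$ is NP-complete and $\VIP(id,g)$ is co-NP-complete. For networks with a bounded number of nodes both are in P.

b) There is a constant $c$ such that $\NE(g)$ is undecidable for networks with at most $c$ nodes.
\end{theorem}

The slopes $1/k$ give access to all positive integers, which will prove b). But the piece $G_k$ is exponentially close to the origin, and a small system of weak inequalities cannot force a point to stay on it when $k$ is large. We make this precise with a standard quantitative form of Farkas' lemma.

\begin{lemma}\label{farkas}
Let $M$ be an integer matrix with at most $n$ columns and entries of absolute value at most $2^n$, and let $Qb$ be integral for a positive integer $Q$. If $Mz\leq b$ is unsolvable, then every $z$ violates one of its inequalities by at least $2^{-2n^2-n}/Q$.
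\end{lemma}

\begin{proof}
By Farkas' lemma, the cone $\{\lambda\geq0\mid\lambda^TM=0\}$ has an extreme ray with $\lambda^Tb<0$. Such a ray has at most $n+1$ non-zero coordinates. By Cramer's rule it contains a non-zero integer vector $\lambda$ with entries at most $n!\,2^{n^2}\leq2^{2n^2}$. The entries of $\lambda$ sum to at most $2^{2n^2+n}$, and $\lambda^T(Mz-b)=-\lambda^Tb\geq1/Q$.\eop
\end{proof}

\begin{proof}[Theorem \ref{thm:g}, a)]
Hardness follows from Lemma \ref{corner}, as $g$ has a rational corner at $\frac34$. For the upper bounds it suffices to treat \NNR.

Consider a system (\ref{flat}) with $f=g$. Choose $n\geq20$, polynomial in its size, such that there are at most $n$ variables and $n$ pairs and the entries of $M$ have absolute value at most $2^n$. Suppose that $z^*$ is a solution, with $(x_j^*,y_j^*)\in G_{k_j}$. One of the $n+1$ intervals $(in^3,(i+1)n^3]$, $1\leq i\leq n+1$, contains no $k_j$. Call it $(K,K+n^3]$ and note that $K+n^3+2\leq2^n$. Form the linear system
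\[Mz\leq b,\qquad (x_j,y_j)\in G_{k_j}\ \text{ if }k_j\leq K,\qquad x_j=y_j=0\ \text{ if }k_j>K+n^3.\]
Its coefficients are integers of absolute value at most $2^n$, and its right-hand sides are multiples of $1/Q$ for $Q=2^{K+1}$. The point $z^*$ violates only constraints of the last kind, and for these
\[0<y_j^*\leq x_j^*\leq a_{K+n^3}\leq 2^{n-n^3}/Q<2^{-2n^2-n}/Q.\]
By Lemma \ref{farkas} the linear system is solvable. Since $(0,0)\in G_0$, its solutions solve (\ref{flat}).

A solvable system therefore has a solution that uses only pieces $G_k$ with $k\leq(n+1)n^3$. We guess one such piece for each pair and solve a linear program. If the number of pairs is bounded, all choices can be tried in polynomial time.\eop
\end{proof}

For part b) we multiply slopes by composing translates of $g$. This way of recovering multiplication from a non-linear function is familiar from model theory, cf.\ \cite{MPP}. A network cannot restrict its inputs to a single linear piece, so we use convexity to bound the error made when a corner is crossed.

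\begin{proof}[Theorem \ref{thm:g}, b)]
Let $p$ be an integer polynomial in $n$ variables, of degree at most $d$ in each. Define the integer polynomial
\[q(s)=\Bigl((s_1\cdots s_n)^d\,p(1/s_1,\ldots,1/s_n)\Bigr)^2=\sum_{\alpha\in\{0,\ldots,2d\}^n}q_\alpha s^\alpha .\]
It is the square of a polynomial and hence non-negative on $\R^n$. We first build an $\{id,g\}$-network $W$ with inputs $x_1,\ldots,x_n,\eta\in[0,1]$ that takes a positive value iff $p$ has a zero in positive integers. Put
\[S_i(t)=g(x_i+t)-g(x_i),\qquad\Delta=\sum_{i=1}^n\bigl(S_i(\eta)+S_i(-\eta)\bigr).\]
Let $s_i\in\{0,1,\frac12,\frac13,\ldots\}$ be the right derivative of $g$ at $x_i$. The function $e_i(t)=S_i(t)-s_it$ is convex, non-negative and zero at $0$. For $0\leq t\leq\eta$ this gives
\[0\leq e_i(t)\leq e_i(\eta)\leq e_i(\eta)+e_i(-\eta)\leq\Delta.\]
Each $S_i$ maps $[0,\eta]$ into itself. Let $T_\alpha$ be the result of starting from $\eta$ and applying $S_i$ exactly $\alpha_i$ times, for $i=1,\ldots,n$ in turn. One application multiplies the accumulated error by $s_i\leq1$ and adds at most $\Delta$ to it. Thus $|T_\alpha-s^\alpha\eta|\leq2nd\,\Delta$, and the network
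\[W=T_{(2d,\ldots,2d)}-\sum_\alpha q_\alpha T_\alpha-2nd\Bigl(1+\sum_\alpha|q_\alpha|\Bigr)\Delta\]
satisfies
\begin{equation}\label{W}
W\leq\eta\,\bigl((s_1\cdots s_n)^{2d}-q(s)\bigr),\qquad\text{with equality if }\Delta=0.
\end{equation}

Suppose that $W>0$ at some input. As $q\geq0$, no $s_i$ vanishes, so $s_i=1/k_i$ with positive integers $k_i$. Now (\ref{W}) yields $p(k)^2<1$, that is, $p(k)=0$. Conversely, let $p(k)=0$. Choose $x_i\in(0,1)$ in the interior of the piece of slope $1/k_i$, and $\eta>0$ so small that $\Delta=0$. Then $W=\eta(s_1\cdots s_n)^{2d}>0$.

It remains to remove the bounds on the inputs and the identity nodes. The map $u\mapsto g(u+1)-g(u)$ sends $\R$ onto $[0,1]$. We prepend a layer of $g$-nodes and use this map to produce $x_1,\ldots,x_n,\eta$ from unrestricted inputs. We also append an output node $g(W)$. The arguments of all nodes after the prepended layer are bounded in absolute value by a computable integer $D$, and
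\[t=g(t+D+1)-D-\tfrac12\qquad\text{for }|t|\leq D.\]
So every identity node can be turned into a $g$-node by adjusting biases. The resulting $\{g\}$-network is equivalent to the network computing the constant $g(0)=0$ iff $W$ is never positive, that is, iff $p$ has no zero in positive integers. Its number of nodes depends only on $n$ and $d$.\eop
\end{proof}

\begin{remark}
In \cite{WurmRobust}, \VIP\ is defined with a closed output polyhedron. For finitely many rational linear pieces both versions are in co-NP. For $g$ the closed version can ask whether $g(W)\leq0$ everywhere and is undecidable, while the open version is co-NP-complete. Throughout this paper \VIP\ means the open version of \cite{Wurm}.
\end{remark}

\section{Reachability Can Be Harder than Verification of Interval Property}\label{sec:h}

The next activation is zero except for narrow spikes far from the origin. The spikes are varied enough to push a single output upwards whenever it depends on them, which keeps \VIP\ easy. However, they avoid one particular coincidence, except at marked places where a table of squares is stored. A reachability query can demand that coincidence.

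\subsection{The Activation}

\begin{definition}
A \emph{pattern} is a finite list of rational triples $(a_j,b_j,c_j)$ such that all $a_j$ are non-zero, the pairs $(a_j,b_j)$ are distinct, and the numbers $c_j$ are distinct.
\end{definition}

Fix a sequence $(\pi_m)_{m\geq10}$ of patterns, computable in time polynomial in $m$, such that every pattern occurs infinitely often and all numerators and denominators in $\pi_m$ have absolute value at most $m$. For instance, read the odd part of $m$ as the binary code of a list, and take the empty list unless this is a pattern obeying the bound.

Let $R_m=2^{m^2}$. A \emph{spike} of block $m$ with centre $\xi$ and height $H$ is the function
\[x\mapsto H\cdot\max\{0,\,1-4m^2|x-\xi|\}.\]
Block $m$ consists of
\begin{itemize}
\item a spike with centre $a_jR_m+b_j$ and height $c_jR_m$ for each triple of $\pi_m$;
\item four \emph{marker} spikes with centres $3mR_m+i$ for $i=0,1,2,3$ and respective heights $2,\ 2,\ k+3,\ k^2+4$, where $k=m-10$.
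\end{itemize}
Let $h$ be the sum of all spikes of all blocks. For use in the next section we also put
\[h_+(x)=\max\bigl\{h(x),\min\{|x|,1\}\bigr\}.\]

\begin{lemma}\label{hprop}
Let $f\in\{h,h_+\}$.

a) $f$ is continuous and $|f(x)|\leq4|x|\log_2(2+|x|)$. On $[-2^L,2^L]$ it has finitely many linear pieces. These have rational data and can be listed in time polynomial in $L$.

b) For every pattern, with all $c_j>0$ if $f=h_+$, there are arbitrarily large $R$ such that $f(a_jR+b_j)=c_jR$ for all $j$.

c) The formula
\[\exists x:\ f(x)=f(x+1)=2\ \wedge\ f(x+2)=u+3\ \wedge\ f(x+3)=v+4\]
holds iff $u$ is a non-negative integer and $v=u^2$.
\end{lemma}

\begin{proof}
Block $m$ is supported in $R_m/(2m)\leq|x|\leq4mR_m$. Since $R_{m+1}=2^{2m+1}R_m$, different blocks are more than $2$ apart. Within block $m$, two centres with different $a_j$ are at least $R_m/m^2-2m>2$ apart, and the markers are more than $2$ away from the other centres. Any remaining two centres differ by a non-zero rational with denominator at most $m^2$. Each support has length $1/(2m^2)$, so all supports are disjoint. This gives continuity and b) for $h$.

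For $x$ in the support of block $m$ we have $|x|\geq2^{m^2/2}$ and hence
\[|h(x)|\leq mR_m\leq2m^2|x|\leq4|x|\log_2|x|.\]
Only blocks with $m^2\leq2L$ meet $[-2^L,2^L]$, and a) follows for $h$.

Suppose that $h(x)=h(x+1)=2$. Then $x$ and $x+1$ lie under two spikes of the same block $m$. The distance of their centres is within $1/(2m^2)$ of $1$, so by the first paragraph it equals $1$. The two spikes therefore have equal heights. This happens only for the first two markers, and the value $2$ forces $x=3mR_m$. Conversely, each such $x$ satisfies $h(x)=h(x+1)=2$. This proves c) for $h$.

Part a) passes to $h_+$ directly. Parts b) and c) do so because $h$ and $h_+$ agree wherever one of them exceeds $1$.\eop
\end{proof}

\subsection{Symbolic Evaluation}

We evaluate networks while treating the activation as an uninterpreted function symbol, much as in congruence closure \cite{NO}. A \emph{form} is a rational affine expression $u$ in symbols $X_1,\ldots,X_n,Y_1,Y_2,\ldots$. We write $u(0)$ for its constant term and $\bar u$ for its linear part.

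Let $f\in\{h,h_+\}$ and let $N$ be an $\{id,f\}$-network with $n$ inputs and one output. Assign $X_i$ to the $i$-th input and process the other nodes in order, maintaining a list $u_1,\ldots,u_r$ that is initially empty. The forms of the preceding layer give a form $u$ for the argument of the current node. An identity node is assigned $u$. For an $f$-node there are three cases.
\begin{enumerate}
\item If $u$ is constant, assign the rational number $f(u)$.
\item If $u$ equals some $u_j$, assign $Y_j$.
\item Otherwise append $u_{r+1}=u$ to the list and assign $Y_{r+1}$.
\end{enumerate}
The $u_j$ are distinct and non-constant, and $u_j$ contains $Y_k$ only if $k<j$. The form $w$ of the output node is the \emph{output form}. For any input $x$, substituting $X=x$ and then successively $Y_j=f(u_j)$ gives the true values of all nodes.

The procedure takes polynomial time. Indeed, by the growth bound in Lemma \ref{hprop} a), inputs in $[-2^L,2^L]^n$ lead to arguments in $[-2^{L'},2^{L'}]$, where $L'$ is polynomial in $L$ and the size of $N$. The constants in case 1 are true arguments at input $0$, so they lie on pieces with data of polynomial size. Every form thus results from composing polynomially many affine maps of polynomial size.

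\begin{lemma}\label{realize}
There is a finite union $Z$ of proper linear subspaces of $\Q^{n+r}$ with the following property. If $(\xi,c)\in\Q^{n+r}\setminus Z$, with all $c_j>0$ if $f=h_+$, then
\[N(R\xi)=w(0)+R\,\bar w(\xi,c)\]
for arbitrarily large $R$.
\end{lemma}

\begin{proof}
Put $a_j=\bar u_j(\xi,c)$ and $b_j=u_j(0)$. No $\bar u_j$ is the zero form, and for $j\neq k$ we have $b_j\neq b_k$ or $\bar u_j\neq\bar u_k$. Hence the triples $(a_j,b_j,c_j)$ form a pattern for all $(\xi,c)$ outside finitely many proper subspaces. Take $R$ from Lemma \ref{hprop} b). By induction on $j$, at input $R\xi$ the form $u_j$ has value $a_jR+b_j$ and $Y_j$ has value $c_jR$.\eop
\end{proof}

\begin{proposition}\label{both}
For $f\in\{h,h_+\}$, $\NE(id,f)$ is in P and $\NNR(id,f)$ is undecidable.
\end{proposition}

\begin{proof}
For each output coordinate, evaluate the difference of the two networks symbolically. If the output form $w$ is constant, then the difference equals that constant everywhere. Otherwise choose $(\xi,c)\notin Z$ with positive entries and $\bar w(\xi,c)\neq0$. By Lemma \ref{realize} the difference is unbounded. So the networks are equivalent iff all these output forms are zero.

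By Lemma \ref{hprop} c), systems (\ref{flat}) can express that a variable is a non-negative integer and that another one is its square. Through $2uv=(u+v)^2-u^2-v^2$ they express products of such integers, and therefore any Diophantine equation.\eop
\end{proof}

\begin{theorem}\label{thm:h}
$\NE(id,h)$ is in P, $\VIP(id,h)$ is co-NP-complete and $\NNR(id,h)$ is undecidable.
\end{theorem}

\begin{proof}
The tip of a marker is a rational corner. In view of Lemma \ref{corner} and Proposition \ref{both}, only membership of $\VIP(id,h)$ in co-NP remains. After guessing the violated output inequality, we have a network $N$ with one output and a polyhedron $A=\{x\mid Mx\leq b\}$, and we must certify that $N(x)\geq0$ for some $x\in A$.

Let $C=\{d\mid Md\leq0\}$. For a polynomially bounded $L$ we have $A=A_0+C$ with $A_0=A\cap[-2^L,2^L]^n$, see \cite[Section 10.2]{Schrijver}. Call a form in the symbols $X,Y_1,Y_2,\ldots$ \emph{rising} if some $Y_j$ has a non-zero coefficient or $X$ has a positive one. We claim that the desired $x$ exists iff one of the following holds.
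\begin{description}
\item[i)] $N(z)\geq0$ for some $z\in A_0$.
\item[ii)] There are rational $z\in A_0$ and $d\in C$ such that the one-input network $t\mapsto N(z+td)$ has a rising output form.
\end{description}

Clearly i) is sufficient. Assume ii), with output form $w$. The set of $(\xi,c)$ with $\xi>0$ and $\bar w(\xi,c)>0$ is open and non-empty, so it contains a rational point outside $Z$. By Lemma \ref{realize}, $N$ is unbounded above on the ray $\{z+td\mid t\geq0\}\subseteq A$.

Conversely, suppose that i) fails and that $N(z+d)\geq0$ with $z\in A_0$ and $d\in C$. Then $N(z+d)>N(z)$. As $N$ is continuous and rational points are dense in $A_0$ and in $C$, this strict inequality also holds for some rational pair $(z,d)\in A_0\times C$. If its output form were not rising, it would be $\alpha+\beta X$ with $\beta\leq0$. This would give $N(z+d)=\alpha+\beta\leq\alpha=N(z)$. So ii) holds, and the claim is proved.

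It remains to see that both conditions are in NP. For inputs in $A_0$, all arguments lie in a range where the pieces of $h$ can be listed in polynomial time. To certify i) we guess a piece for each $h$-node and solve a linear program.

To certify ii) we guess $(z,d)$ and run the symbolic evaluation, so we must show that there is a witness of polynomial size. Take any witness and record for each $h$-node which of the three cases occurs. In case 2 record the index $j$. In case 1 record a piece containing the argument. This argument is the true one at input $z\in A_0$, so the piece is on our list.

Now regard $(z,d)$ as unknown and follow the record, in case 1 by applying the affine map of the recorded piece to the constant term. Every coefficient of every form becomes an affine function of $(z,d)$ with data of polynomial size. Impose the following linear conditions.
\begin{itemize}
\item $z\in A_0$ and $d\in C$.
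\item In case 1 the linear part vanishes and the constant term lies in the recorded piece. In case 2 the argument agrees with $u_j$ in all coefficients.
\item Each $u_j$ is non-constant, each $u_j-u_k$ with $j\neq k$ is non-zero, and $w$ is rising. For each of these requirements, pick a coefficient that establishes it at our witness and require that coefficient to keep its strict sign.
\end{itemize}
This system of weak and strict linear inequalities has polynomial size and is satisfied by our witness. It therefore has a rational solution of polynomial size. For that solution the symbolic evaluation follows the record and ends in a rising form.\eop
\end{proof}

\section{Verification of Interval Property Can Be Harder than Equivalence}\label{sec:third}

The last row of the table is now immediate.

\begin{theorem}\label{thm:hplus}
$\NE(id,h_+)$ is in P, while $\VIP(id,h_+)$ and $\NNR(id,h_+)$ are undecidable.
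\end{theorem}

\begin{proof}
The function $h_+$ is itself a penalty. Apply Proposition \ref{both} and Lemma \ref{penalty}.\eop
\end{proof}

\begin{corollary}
Let $\Pi$ and $\Pi'$ be two different problems among \NE, \VIP\ and \NNR. Unless $(\Pi,\Pi')=(\VIP,\NNR)$, there is a continuous function $f$, computable in polynomial time on $\Q$, such that $\Pi(id,f)$ is undecidable and $\Pi'(id,f)$ is in NP or in co-NP. In particular, $\Pi(id,f)$ is not Turing reducible to $\Pi'(id,f)$.
\end{corollary}

\begin{proof}
Take $f=g$ if $\Pi=\NE$, $f=h$ if $\Pi=\NNR$, and $f=h_+$ if $\Pi=\VIP$.\eop
\end{proof}

The behaviour in Theorem \ref{thm:hplus} also occurs for a function that was not designed for the purpose. Let $\gamma(x)=x\cos x$ be the growing cosine unit \cite{Noel}. A \emph{constant node} is a $\gamma$-node whose argument is a constant function on all of $\R^n$. Schanuel's conjecture states that if $z_1,\ldots,z_\ell\in\C$ are linearly independent over $\Q$, then $\Q(z_1,\ldots,z_\ell,e^{z_1},\ldots,e^{z_\ell})$ has transcendence degree at least $\ell$.

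\begin{theorem}\label{thm:gcu}
a) $\NNR(id,\gamma)$ and $\VIP(id,\gamma)$ are undecidable, even for networks without constant nodes.

b) For networks without constant nodes, $\NE(id,\gamma)$ can be decided in polynomial time. If Schanuel's conjecture holds, the same is true for all networks.
\end{theorem}

\begin{proof}
a) We first encode arithmetic in systems (\ref{flat}). The conditions $6\leq\tau\leq7$ and $\gamma(\tau)=\tau$ define $\tau=2\pi$. Represent a positive integer $k$ by $2\pi k$. The set of representatives is defined by $x\geq6$ and $\gamma(x)=x$, and addition is a linear constraint. For a representative $x$ we have $\gamma(x+\rho)-\gamma(\rho)=x\cos\rho$. So if $x,y,z$ represent $a,b,c$, then
\[\exists\rho:\ \gamma(x+\rho)-\gamma(\rho)=\tau\ \wedge\ \gamma(z+\rho)-\gamma(\rho)=y\]
says that $\cos\rho=1/a$ and $c\cos\rho=b$ for some $\rho$, which means $c=ab$. Solvability of (\ref{flat}) for $f=\gamma$ is therefore undecidable.

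We reduce it to the complement of \VIP. The inputs are $z$ and two further variables $o$ and $T$. The input specification consists of $Mz\leq b$, $o=1$ and the linear inequalities expressing $T\geq3+|x_j|+|y_j|$ for all $j$. Put
\[t_j=y_j-\gamma(x_j),\qquad t_j'=\gamma(t_j+o)-\gamma(o),\qquad E(u)=u-\gamma(u).\]
As $|\gamma(u)|\leq|u|$, the numbers $T$, $T+t_j$ and $T+t_j'$ are positive on admissible inputs. For $u>0$ we have $E(u)\geq0$, with equality iff $u\in2\pi\Z$. The output
\[E(T)+\sum_j\bigl(E(T+t_j)+E(T+t_j')\bigr)\]
is thus positive unless $T$ and all $t_j,t_j'$ lie in $2\pi\Z$. In that case $t_j'=t_j\cos1$, and the irrationality of $\cos1$ forces $t_j=0$. Conversely, if all $t_j$ vanish, a large $T\in2\pi\Z$ gives output $0$. So the output is always positive iff (\ref{flat}) is unsolvable. Since $o$ and $T$ are inputs, the network has no constant nodes. Asking whether an output $\leq0$ is reachable gives the claim for \NNR.

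b) See the Appendix.\eop
\end{proof}

\section{Conclusion and Further Questions}\label{sec:end}

The auxiliary activations in the reductions of \cite{Wurm} cannot be dropped, even if the identity is kept and all activations are continuous. The only reduction that survives is the one from \VIP\ to \NNR. The examples show two distinct obstacles. Equivalence is sensitive to arbitrarily small differences, which closed specifications may be unable to detect. Reachability can impose several exact conditions at once, which may be impossible to merge into one inequality. We leave the following questions.

\begin{description}
\item[1.)] Is there a continuous $f$ for which $\VIP(id,f)$ is decidable while $\NE(id,f)$ and $\NNR(id,f)$ are both undecidable?
\item[2.)] The function $h$ is not Lipschitz continuous. Can \NNR\ be undecidable and \VIP\ decidable for a Lipschitz activation?
\item[3.)] Is there a real analytic activation with decidable reachability and undecidable equivalence?
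\end{description}

\begin{thebibliography}{99}

\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93:252--268, 1971.

\bibitem{Dries} L. van den Dries. Exponential rings, exponential polynomials and exponential functions. \emph{Pacific Journal of Mathematics} 113:51--66, 1984.

\bibitem{Hankala} T. Hankala, M. Hannula, J. Kontinen and J. Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. In \emph{AAAI 2024}, 12778--12285.

\bibitem{Isac} O. Isac, Y. Zohar, C. Barrett and G. Katz. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064, 2023.

\bibitem{Katz} G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In \emph{CAV 2017}, 97--117.

\bibitem{Macintyre} A. Macintyre. Schanuel's conjecture and free exponential rings. \emph{Annals of Pure and Applied Logic} 51:241--246, 1991.

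\bibitem{MPP} D. Marker, Y. Peterzil and A. Pillay. Additive reducts of real closed fields. \emph{Journal of Symbolic Logic} 57:109--117, 1992.

\bibitem{Mat} Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{NO} G. Nelson and D. Oppen. Fast decision procedures based on congruence closure. \emph{Journal of the ACM} 27:356--364, 1980.

\bibitem{Noel} M. M. Noel et al. Growing cosine unit: A novel oscillatory activation function that can speedup training and reduce parameters in convolutional neural networks. arXiv:2108.12943, 2021.

\bibitem{Richardson} D. Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{Journal of Symbolic Logic} 33:514--520, 1968.

\bibitem{Lange} M. S\"alzer and M. Lange. Reachability is NP-complete even for the simplest neural networks. arXiv:2108.13179, 2021.

\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

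\bibitem{Vlacic} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727, 2020.

\bibitem{Wurm} A. Wurm. Complexity of reachability problems in neural networks. arXiv preprint, June 2023. Theorem numbers refer to this version.

\bibitem{WurmRobust} A. Wurm. Robustness verification in neural networks. arXiv:2403.13441, 2024.

\bibitem{WurmSecurity} A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.

\end{thebibliography}

\newpage
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:gcu} b)}

We use the theorem of Ax \cite{Ax} in the following form. Let $z_1,\ldots,z_\ell$ with $\ell\geq1$ be entire functions of one variable such that no non-trivial rational linear combination of them is constant. Then $\C(z_1,\ldots,z_\ell,e^{z_1},\ldots,e^{z_\ell})$ has transcendence degree at least $\ell+1$ over $\C$. Deriving the algebraic independence of a tower of exponentials from such a statement is standard, cf.\ \cite{Macintyre}. The factor $x$ in $x\cos x$ requires an additional argument, given in Step 3.

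\begin{proof}
\emph{Step 1: The algorithm.} We adapt the symbolic evaluation of Section \ref{sec:h} to the odd function $\gamma$. A $\gamma$-node with argument form $0$ is assigned $0$, and one with argument form $\pm u_j$ is assigned $\pm Y_j$. Any other argument, constant or not, is appended to the list and receives a new symbol. This takes polynomial time and produces non-zero forms $u_1,\ldots,u_r$ with $u_j\neq\pm u_k$ for $j\neq k$. As before, we apply it to each coordinate of the difference of the two networks and accept iff all output forms are zero. We must show that a non-zero output form $w$ represents a non-zero function.

Under Schanuel's conjecture we substitute $X=\xi$ for a rational vector $\xi$. If there are no constant nodes, then no $u_j$ is a constant form, and we instead substitute $X=s\xi$ with a single input variable $s$. For $\xi$ outside finitely many affine hyperplanes, the forms $w$, $u_j$ and $u_j\pm u_k$ ($j\neq k$) stay non-zero, and in the second situation the $u_j$ stay non-constant. This leaves two cases.
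\begin{description}
\item[(S)] There is no input, and Schanuel's conjecture holds. Put $\Lambda_0=\Q$.
\item[(A)] There is one input $s$, and no $u_j$ is a constant form. Put $\Lambda_0=\Q[s]$.
\end{description}
The value $y_j$ of $Y_j$ is a real number in case (S) and an entire function of $s$ in case (A). It suffices to prove the following statement, which we do by induction on $r$.
\begin{quote}
A form in which one of $Y_1,\ldots,Y_r$ occurs has an irrational value in case (S) and a non-constant value in case (A).
\end{quote}
For $r=0$ there is nothing to show. Let $r\geq1$. By the induction hypothesis, distinct forms without $Y_r$ have distinct values, and in case (A) the non-constant ones have non-constant values. We identify these forms, which include $u_1,\ldots,u_r$, with their values.

\smallskip
\emph{Step 2: A Laurent polynomial ring.} Go through the list $1,u_1,\ldots,u_r$ and keep each element that is not in the $\Q$-span of its predecessors. After dividing the kept elements by a common positive integer, we obtain linearly independent $v_1,\ldots,v_\ell$ with $v_1\in\Q$ and
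\[u_j=\sum_{k=1}^{\ell}a_{jk}v_k,\qquad a_j\in\Z^\ell.\]
The $2r$ vectors $\pm a_j$ are distinct and non-zero. Put $t_k=e^{iv_k}$ and $\Lambda_k=\Lambda_0[t_1^{\pm1},\ldots,t_k^{\pm1}]$. Then
\[y_j=\tfrac12\,u_j\,(t^{a_j}+t^{-a_j}).\]
Each $u_j$ is a rational combination of earlier $y$'s plus an element of $\Lambda_0$. Induction along the list therefore shows that $v_k\in\Lambda_{k-1}$ for all $k$.

In case (S), the field generated by the $iv_k$ and the $t_k$ lies in $\Q(i,t_1,\ldots,t_\ell)$. By Schanuel's conjecture, $t_1,\ldots,t_\ell$ are algebraically independent over $\Q$.

In case (A) we have $\ell\geq2$, and no non-trivial rational combination of $v_2,\ldots,v_\ell$ is constant. All $v_k$ lie in $\C(s,t_2,\ldots,t_\ell)$. By Ax's theorem, $s,t_2,\ldots,t_\ell$ are algebraically independent over $\C$. Moreover, the number $t_1$ is transcendental by Lindemann's theorem.

In both cases $\Lambda_\ell$ is a Laurent polynomial ring over $\Lambda_0$ in independent variables. An element in which $t_k$ occurs is irrational in case (S). In case (A) it is non-constant provided that $k\geq2$.

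\smallskip
\emph{Step 3: A derivation.} Let $\delta$ be the $\Lambda_0$-linear derivation of $\Lambda_\ell$ with $\delta t_k=v_kt_k$. It maps each $\Lambda_k$ into itself, and for $B\in\Lambda_{k-1}$ and $m\in\Z$ we have
\begin{equation}\label{graded}
\delta(Bt_k^m)=(\delta B+mv_kB)\,t_k^m\in\Lambda_{k-1}t_k^m .
\end{equation}
We claim that
\begin{equation}\label{darboux}
B,\omega\in\Lambda_k,\quad B\neq0,\quad\delta B=\omega B\quad\Longrightarrow\quad\omega\in\Z v_1+\cdots+\Z v_k .
\end{equation}
For $k=0$ this holds because $\delta B=0$. Let $k\geq1$. By (\ref{graded}), every power of $t_k$ that occurs in $\delta B$ also occurs in $B$. Comparing the highest and the lowest powers in $\delta B=\omega B$ shows that $\omega\in\Lambda_{k-1}$. A non-zero coefficient $B_m$ of $t_k^m$ in $B$ then satisfies $\delta B_m=(\omega-mv_k)B_m$, and (\ref{darboux}) follows by induction on $k$.

Now take a form in which some $Y_j$ occurs. Since $\delta t^{\pm a_j}=\pm u_jt^{\pm a_j}$, its value is
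\[w_0+\sum_jc_jy_j=w_0+\delta U,\qquad U=\tfrac12\sum_jc_j\,(t^{a_j}-t^{-a_j}),\]
where $w_0\in\Lambda_0$ and the rational numbers $c_j$ are not all zero. No monomials cancel in $U$. Let $t_k$ be the last variable that occurs in $U$. In case (A) we have $k\geq2$, because no $u_j$ is constant. Choose $m\neq0$ such that the coefficient $B\in\Lambda_{k-1}$ of $t_k^m$ in $U$ is non-zero. By (\ref{graded}), the coefficient of $t_k^m$ in $w_0+\delta U$ is $\delta B+mv_kB$. If it vanished, (\ref{darboux}) would give $mv_k\in\Z v_1+\cdots+\Z v_{k-1}$, contrary to linear independence. Hence $t_k$ occurs in the value, which by Step 2 completes the induction.\eop
\end{proof}

\end{document}
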